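# Sampled-Data Nash Equilibrium Seeking in Strongly Monotone Games Needs Bandwidth Exponential in the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the minimum bandwidth for distributed Nash equilibrium (NE) seeking at a prescribed worst-case exponential rate $\gamma$. The games are $\mu$-strongly monotone, have $\theta$-Lipschitz partial gradients with $\theta>\mu$, and have their NE in a known box. Messages follow a schedule fixed in advance, and each hop takes time $T$, as it does under sampling with period $T$. On every connected graph the minimum bandwidth is of order $(e^{\beta\gamma T}-1)/T$, with constants independent of $\gamma$ and $T$. The exponent $\beta$ is a weighted Wiener index of the graph. The lower bound allows arbitrary encoders and randomization, and a deterministic algorithm matches it. Hence bandwidth can be affine in the rate only if the sampling period is $O(1/\gamma)$.

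## 1 Introduction

In distributed NE seeking, each player knows its own cost function and learns about the others by exchanging messages with its neighbors. For strongly monotone games, gradient play combined with consensus converges exponentially when the messages are exact (Ye & Hu, 2017; Gadjov & Pavel, 2018). On digital links one must also ask how many bits per second a given rate of convergence costs.

Chen, Ma, Liang, and Li (2021) showed that any positive bandwidth $\mathcal B$ gives exponential convergence, and that rate $\gamma$ is attainable with $\mathcal B\le c_1\gamma+c_2$. They also noted a necessary condition linear in $\gamma$, and their Remark 5 leaves the minimum bandwidth open. Their proof of the affine bound takes the sampling period $T=1/(b_1\gamma+b_2)$, which tends to zero as $\gamma$ grows. A clock or a link delay prevents this. Three questions arise: i) Can a better algorithm keep the affine bound when $T$ is fixed? ii) If not, what is the minimum bandwidth as a function of $\gamma$ and $T$? iii) How does it depend on the graph?

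Later algorithms reduce the size of each message while keeping linear convergence (X. Chen et al., 2022; Ren et al., 2026). The latter paper lists the relation between bits and rate as future work. On the converse side, Nekouei, Nair, and Alpcan (2016) bounded the rate of quantized gradient play by an entropy argument. For distributed optimization, Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2020) proved bit lower bounds proportional to the number of correct digits, which correspond to a bandwidth linear in $\gamma$. Exponential communication bounds are known for Brouwer fixed points (Roughgarden & Weinstein, 2016; Ganor, Karthik, & Pálvölgyi, 2019), but they are exponential in the dimension and concern problems without monotonicity. We know of no earlier bandwidth lower bound for strongly monotone games that is superlinear in $\gamma$.

Let $n_i$ be the action dimension of player $i$, let $n=\sum_i n_i$, and let $d_{ij}$ be the graph distance. The answers are governed by
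$$\beta=\frac1n\sum_{i,j}n_in_jd_{ij}. \tag{1}$$
For $N$ scalar players, $\beta$ is $2/N$ times the Wiener index. Our contributions, for the games and fixed message schedules of Section 2, are as follows.

1) Every algorithm with rate $\gamma$ needs $\mathcal B\ge c_-(e^{\beta\gamma T}-1)/T$. This holds for randomized algorithms, for $C^\infty$ costs, and when only one player has to find its own action. For deterministic algorithms on the full Lipschitz class, it holds even if the constant in the error bound may depend on the game.

2) A deterministic algorithm has rate $\gamma$ with $\mathcal B\le c_+(e^{\beta\gamma T}-1)/T$. The constants $c_\pm$ depend only on the graph, the dimensions and $\theta/\mu$. Thus the exponent $\beta$ is exact on every connected graph.

3) An affine bound is attainable as $\gamma\to\infty$ if and only if $\gamma T$ stays bounded. At fixed $T$, the best rate grows like $\ln\mathcal B/(\beta T)$.

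The lower bound embeds pointer chasing (Papadimitriou & Sipser, 1984; Nisan & Wigderson, 1993) into a game. Tree and network versions of that problem appear in Chakrabarti, Cormode, and McGregor (2008) and Nanongkai, Das Sarma, and Pandurangan (2011). We use the standard idea that a short message says little about a pointer whose address the sender does not know. Here it has to be applied to many simultaneous senders with unequal delays, over an infinite horizon, losing only a constant factor.

Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains both bounds. Sections 5 and 6 give an example and conclusions, and the Appendix proves the pointer chasing lemma.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\mathrm{col}$ stacks vectors. Relative entropy and mutual information are measured in nats. The indicator of an event $E$ is $\mathbf 1_E$.

## 2 Problem statement

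There are $N\ge2$ players on an undirected connected graph $\mathcal G$ of diameter $D$. Player $i$ has an action $x_i\in\mathbb R^{n_i}$ and a private cost $J_i(x_i,x_{-i})$. A profile $x^*$ is a NE if each $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$. Put $F_i=\nabla_{x_i}J_i$ and $F=\mathrm{col}\{F_i\}$. The graph, the dimensions and constants $\theta>\mu>0$, $M>0$ are known to all players. Write $\kappa=\theta/\mu$.

**Assumption 1.** Each $J_i$ is continuous. As a function of $x_i$ it is continuously differentiable, strictly convex and radially unbounded.

**Assumption 2.** For all $x,y\in\mathbb R^n$ and all $i$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F_i(x)-F_i(y)\|\le\theta\|x-y\|.$$

The NE is then the unique zero of $F$.

**Assumption 3.** $x^*\in X:=[-M,M]^n$.

These are the assumptions on the game in Chen et al. (2021), with the Lipschitz condition in the form used in their Lemma 2. A game satisfying them is called *admissible*.

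**Definition 1.** An *algorithm with hop time $T>0$* fixes, for each directed link $(j,i)$, transmission instants $t_k^{ji}\ge0$ and message lengths $r_{ji}(k)$ in bits. Each bounded interval contains finitely many instants. The players may share a random seed independent of the game.

- A message sent by player $i$ at time $t$ is a function of $J_i$, the seed, and the messages sent to $i$ up to time $t-T$.
- The action $x_i(t)$ is a function of $J_i$, the seed, and the messages sent to $i$ up to time $t$.

These functions are Borel, with locally uniform convergence on costs, and are otherwise arbitrary.

**Definition 2.** The *bandwidth* of an algorithm is
$$\mathcal B=\max_{(j,i)}\ \limsup_{t\to\infty}\frac1t\sum_{t_k^{ji}\le t}r_{ji}(k).$$
The algorithm has *rate $\gamma$* if there is a constant $C$ such that
$$\mathbb E\|x_i(t)-x_i^*\|\le Ce^{-\gamma t}\quad\text{for all }t\ge0 \tag{2}$$
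for every player and every admissible game. The infimum of the bandwidths of such algorithms is denoted by $\mathcal B^*(\gamma,T)$.

**Remark 1.** The scheme of Chen et al. (2021) fits Definition 1, because a state sampled at time $kT$ depends only on messages sent up to $(k-1)T$. The definition also covers arbitrarily fast sampling over links with delay $T$. The schedule may be irregular, but it may not depend on the game or the seed. An event-triggered scheme on a fixed clock is therefore charged for all the slots that it reserves.

Define
$$D_i=\sum_jn_jd_{ij},\qquad g_{ij}=nd_{ij}-D_i+D_j,\qquad S=n\beta,\qquad w=2nD.$$
Then $1\le D_i\le nD$ and $S=\sum_in_iD_i$, so $\beta\ge1$. Both of our bounds rest on the following identities.

**Lemma 1.** *We have $g_{ii}=0$, and $1\le g_{ij}\le w$ for $i\ne j$. Moreover, $g_{il}\le g_{ij}+g_{jl}$, and $\sum_jn_jg_{ij}=S$ for every $i$.*

*Proof.* Write $g_{ij}=\sum_ln_l(d_{ij}+d_{jl}-d_{il})$. Each bracket lies in $[0,2D]$, and the bracket with $l=i$ equals $2d_{ij}$. Next, $g_{ij}+g_{jl}-g_{il}=n(d_{ij}+d_{jl}-d_{il})\ge0$. Finally, $\sum_jn_jg_{ij}=nD_i-nD_i+S$. ∎

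## 3 Algorithm design

Each player transmits a list of small cubes, one of which contains the NE. The lists are refined by subdivision and selection, as in the set-oriented method of Dellnitz and Hohmann (1997).

We describe the algorithm for $\gamma T\ge1$. If $\gamma T<1$, it is run with the longer period
$$T'=\lceil1/(\gamma T)\rceil\,T,\qquad\text{for which }1\le\gamma T'<2. \tag{3}$$

- **Quantized parameters design.** Player $i$ uses the scaling function
$$s_i(k)=2M\,2^{-h_i(k)},\qquad h_i(k)=\max\Big\{0,\Big\lceil\frac{\gamma T}{\ln2}\Big(k-\frac{D_i}n\Big)\Big\rceil\Big\}. \tag{4}$$
Its list $\mathcal L_i(k)$ consists of closed dyadic subcubes of $X$ of side $s_i(k)$. For $k\le0$, set $\mathcal L_i(k)=\{X\}$.

- **Quantized communication process.**

  (i) Encoder: At time $kT$, $k\ge1$, player $i$ starts from $\mathcal L_i(k-1)$ and performs $h_i(k)-h_i(k-1)$ stages. In each stage it splits every current cube into $2^n$ children. A child with center $c$ and side $\rho$ is kept if and only if
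  $$\|F_i(c)\|\le\theta\sqrt n\,\rho\quad\text{and the child meets a cube of }\mathcal L_j(k-d_{ij})\text{ for every }j\ne i. \tag{5}$$
  The cubes left at the end form $\mathcal L_i(k)$. The $k$th packet of player $i$ records one bit for each child tested, in a fixed order. It is padded to the fixed length given in the proof of Theorem 2.

  (ii) Decoder: The packets of player $j$ are forwarded along a fixed shortest-path tree rooted at $j$, one hop per period. A receiver recovers $\mathcal L_j(k)$ from $\mathcal L_j(k-1)$ by replaying the recorded decisions. Thus player $i$ has $\mathcal L_j(k-d_{ij})$ at time $kT$, as (5) requires.

Let $c_i(k)$ be the center of the first cube of $\mathcal L_i(k)$. Starting anywhere in $X$, player $i$ updates its estimate of the whole profile by
$$\dot{\boldsymbol x}^i(t)=2\gamma\big(c_i(k)-\boldsymbol x^i(t)\big),\qquad kT\le t<(k+1)T. \tag{6}$$
Its action is the $i$th block of $\boldsymbol x^i(t)$.

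**Remark 2.** The offsets $D_i/n$ in (4) let central players zoom in ahead of peripheral ones. By Lemma 1, they give all players the same bound on list size.

## 4 Main results

Subsections 4.1 and 4.2 analyze the algorithm. Subsection 4.3 shows that no algorithm improves its bandwidth bound by more than a constant factor.

### 4.1 Convergence analysis

**Lemma 2.** *Let $\gamma T\ge1$ and let the game be admissible. Then some cube of $\mathcal L_i(k)$ contains $x^*$. If a cube with center $c$ and side $\rho$ belongs to $\mathcal L_i(k)$, or is kept by player $i$ at any stage at time $kT$, then*
$$\|F_j(c)\|\le2\theta\sqrt n\,\max\{\rho,s_j(k-d_{ij})\}\quad\text{for all }j. \tag{7}$$

*Proof.* Since $F(x^*)=0$, a child containing $x^*$ passes the first test in (5). By induction on $k$ it also passes the second. This proves the first claim.

If $h_i(k)=0$, the only cube is $X$, whose center satisfies $\|F_j(0)\|\le\theta\sqrt nM$ for all $j$. If $h_i(k)>0$, then $h_i(k)>h_i(k-1)$ because $\gamma T\ge1$, so the cube in question passed (5) at time $kT$. In particular, every cube in every list satisfies the first test in (5), and (7) holds for $j=i$.

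For $j\ne i$, the cube meets a cube of $\mathcal L_j(k-d_{ij})$, with center $c'$ and side $s=s_j(k-d_{ij})$. Then $\|F_j(c')\|\le\theta\sqrt n\,s$ and $\|c-c'\|\le\sqrt n(\rho+s)/2$, which give (7). ∎

**Theorem 1.** *Under Assumptions 1–3, the algorithm of Section 3 has rate $\gamma$. Every estimate $\boldsymbol x^i(t)$ converges to the whole profile $x^*$ at this rate.*

*Proof.* By (3) we may assume $\gamma T\ge1$. From (4), $s_j(k-d_{ij})\le2Me^{-\gamma T(k-2D)}$ for all $i,j$. Strong monotonicity gives $\mu\|c-x^*\|\le\|F(c)\|$. Hence (7) yields
$$\|c_i(\lfloor t/T\rfloor)-x^*\|\le C'e^{-\gamma t},\qquad C'=4M\kappa\sqrt{nN}\,e^{\gamma T(2D+1)}.$$
Variation of constants in (6) gives $\|\boldsymbol x^i(t)-x^*\|\le(2M\sqrt n+2C')e^{-\gamma t}$. ∎

### 4.2 Quantitative analysis on bandwidth

**Theorem 2.** *Under Assumptions 1–3, for all $\gamma,T>0$, the algorithm of Section 3 has bandwidth*
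$$\mathcal B\le c_+\frac{e^{\beta\gamma T}-1}{T},\qquad c_+=4N(20n\kappa)^ne^{2\beta}.$$

*Proof.* First let $\gamma T\ge1$. Fix $i$ and $k$, and put
$$\Pi(\rho)=\prod_j\max\{1,s_j(k-d_{ij})/\rho\}^{n_j}.$$
The centers of the kept cubes of side $\rho$ are at least $\rho$ apart. By strong monotonicity, their images under $F$ are at least $\mu\rho$ apart. A half-open cube of side $\mu\rho/\sqrt n$ therefore contains at most one image. By (7), the images lie in a box that is covered by at most $(5n\kappa)^n\Pi(\rho)$ such cubes. This bounds the number of kept cubes of side $\rho$.

By (4) and $g_{ij}\ge0$, we have $s_j(k-d_{ij})/s_i(k)\le2e^{\gamma Tg_{ij}/n}$. Lemma 1 then gives
$$\Pi(s_i(k))\le2^ne^{\gamma TS/n}=2^ne^{\beta\gamma T}.$$
All ratios of sides are powers of two, so $\Pi(2\rho)\le\max\{1,\Pi(\rho)/2\}$. The number of stages is at most $1+\gamma T/\ln2\le2e^{\beta\gamma T}$. Hence the sum of $\Pi(\rho)$ over the stages is at most $(2^{n+1}+2)e^{\beta\gamma T}$. The same count at the previous instant gives $|\mathcal L_i(k-1)|\le(10n\kappa)^ne^{\beta\gamma T}$.

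Thus at most $4(10n\kappa)^ne^{\beta\gamma T}$ cubes are split, and packets of $\lfloor4(20n\kappa)^ne^{\beta\gamma T}\rfloor$ bits suffice. A link carries at most $N$ packets per period, so
$$\mathcal BT\le4N(20n\kappa)^ne^{\beta\gamma T}. \tag{8}$$
The claim follows from $e^{\beta\gamma T}\le2(e^{\beta\gamma T}-1)$.

If $\gamma T<1$, apply (8) with the period (3). This gives $\mathcal B\le c_+\gamma\le c_+(e^{\beta\gamma T}-1)/T$. ∎

### 4.3 Lower bound on bandwidth

We first define a pointer chasing problem. Fix integers $K_m\ge2$ for $m\ge1$. Let $A_{i,m}=\{0,\dots,K_m-1\}^{n_i}$ and $A_m=\prod_iA_{i,m}$. The words in $A_1\times\dots\times A_m$ are the nodes of depth $m$ of an infinite tree. The input $f_i$ of player $i$ assigns a label $f_i(z)\in A_{i,m+1}$ to each node $z$ of each depth $m\ge0$. The inputs determine a path, which starts at the empty word $Z_0$ and continues by
$$Z_{m+1}=\big(Z_m,\ \mathrm{col}\{f_i(Z_m)\}\big).$$

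Put $\Lambda=8wN^2$ and $C_0=N\Lambda^{N+3}$. A *layered protocol* consists of bit strings $Y_{i,m}$, $m\ge1$, of fixed lengths, such that
$$Y_{i,m}\text{ is a Borel function of }f_i\text{ and }(Y_{j,l}:\ j\ne i,\ l\le m-g_{ij}). \tag{9}$$
Let $r_m$ be the total length of $Y_m=(Y_{1,m},\dots,Y_{N,m})$. We require $r_m=0$ for $m\le w$. For each $m>w$, the protocol makes a guess $G_m$, which is a function of $Y_1,\dots,Y_m$. The guess is *right* if it equals the first coordinate of $f_1(Z_m)$ modulo $\Lambda$, and *wrong* otherwise.

The next lemma is proved in the Appendix.

**Lemma 3.** *Suppose that every $K_l$ is a multiple of $\Lambda$ and that*
$$K_l^S\ge C_0\Big(1+\sum_{m:\,|m-l|<w}r_m\Big). \tag{10}$$
*Then the following hold for every layered protocol with these lengths.*

*(i) If all labels are independent and uniform, then for each $m>w$ the guess $G_m$ is wrong with probability at least $2^{-m-1}$.*

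*(ii) There is an input on which all guesses are wrong.*

We now turn inputs into games. Put
$$q=\frac{\theta-\mu}{2(\theta+\mu)}<\frac12,\qquad Q=\frac{2\sqrt n}q\ge4,\qquad \sigma_0=M,\qquad\sigma_m=\frac{\sigma_{m-1}}{QK_m}.$$
For an infinite word $a=(a_1,a_2,\dots)$, let $\xi(a)=\sum_{m\ge1}\sigma_ma_m\in\mathbb R^n$. Since $\sigma_l(K_l-1)\le(\sigma_{l-1}-\sigma_l)/Q$, we have
$$\sum_{l>m}\sigma_l(K_l-1)\le\sigma_m/Q. \tag{11}$$

As in Roughgarden and Weinstein (2016), we use imitation costs
$$J_i(x)=\frac{\theta+\mu}4\,\|x_i-\varphi_i(x_{-i})\|^2. \tag{12}$$
With $\varphi=\mathrm{col}\{\varphi_i\}$, the game mapping is $F(x)=\frac{\theta+\mu}2(x-\varphi(x))$. If $\varphi$ is $q$-Lipschitz, then Assumptions 1–2 hold and the NE is the fixed point of $\varphi$.

**Lemma 4.** *For each $\epsilon\in[0,M/2]$ there are continuous maps $f_i\mapsto J_i$ such that every input gives an admissible game with $\|x^*-\xi(Z_\infty)\|\le\epsilon$, where $Z_\infty$ is the infinite path. If $\epsilon>0$, the costs are $C^\infty$.*

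*Proof.* Given digit sequences $(a_{j,m})_{m\ge1}$ for all $j\ne i$, generate the digits of player $i$ recursively by $a_{i,m}=f_i(a_1,\dots,a_{m-1})$. Set $\varphi_i(\xi_{-i}(a))=\xi_i(a)$.

Suppose that two choices of the other players' digits first differ at depth $m$. By (11), the two points $\xi_{-i}$ are at least $\sigma_m/2$ apart. The generated digits of player $i$ agree through depth $m$, so each coordinate of $\xi_i$ changes by at most $\sigma_m/Q$. Hence $\varphi_i$ is well defined on the compact set $\mathcal X_i$ of all points $\xi_{-i}$, and each coordinate $\psi$ of $\varphi_i$ is $(2/Q)$-Lipschitz there.

Extend each coordinate by the formula of McShane (1934),
$$\psi(y)=\min_{y'\in\mathcal X_i}\{\psi(y')+(2/Q)\|y-y'\|\},$$
which preserves its Lipschitz constant. Then $\varphi$ is $q$-Lipschitz. It fixes $\xi(Z_\infty)$, which lies in $[0,M/4]^n$ by (11). This settles $\epsilon=0$.

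For $\epsilon>0$, convolve each $\varphi_i$ with a smooth probability density supported in the ball of radius $\epsilon$. The map $\varphi$ stays $q$-Lipschitz and changes by at most $q\epsilon$. Its fixed point moves by at most $q\epsilon/(1-q)\le\epsilon$.

Finally, if two inputs agree at all nodes of depth less than $m$, the resulting coordinates $\psi$ differ by at most $\sigma_m/Q$ everywhere. This proves continuity for the product topology on inputs. ∎

In the next theorem, player 1 may be any player.

**Theorem 3.** *There is $c_->0$, depending only on $\mathcal G$, the dimensions $n_i$ and $\kappa>1$, with the following property. Let $\gamma,T>0$, and let an algorithm with hop time $T$ satisfy one of two conditions:*

*(a) inequality (2) holds for player 1, with a common constant $C$, in all admissible games with $C^\infty$ costs;*

*(b) the algorithm is deterministic, and $\sup_te^{\gamma t}\|x_1(t)-x_1^*\|<\infty$ in each admissible game.*

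*Then its bandwidth satisfies*
$$\mathcal B\ge c_-\frac{e^{\beta\gamma T}-1}T.$$

*Proof.* Assume $\mathcal B<\infty$.

*Layers.* Assign a message sent by player $i$ at time $t$ to the layer
$$\ell_i(t)=\lceil nt/T\rceil-D_i+2w.$$
Then $\ell_i(t)>w$ and $\ell_i(t)\ge nt/T$. If $j$ is a neighbor of $i$ and $t'\le t-T$, then
$$\ell_j(t')\le\lceil nt/T\rceil-n-D_j+2w=\ell_i(t)-g_{ij}. \tag{13}$$
For $m>w$, let $r_m$ be the number of bits in layer $m$, plus $\lceil\log_2\Lambda\rceil$ bits reserved for a guess. These numbers depend only on the schedule. There are fewer than $N^2\le Nn$ directed links, so
$$\limsup_{L\to\infty}\frac1L\sum_{m\le L}r_m\le N\mathcal BT+\lceil\log_2\Lambda\rceil\le\Lambda(1+\mathcal BT).$$
Choose
$$K_l=\Lambda\Big\lceil\Big(C_0\Big(1+\sum_{|m-l|<w}r_m\Big)\Big)^{1/S}\Big\rceil,$$
so that (10) holds. Each $r_m$ occurs in at most $2w-1$ of these sums. Concavity of the logarithm therefore gives, with $C_1=2w\Lambda C_0$,
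$$\limsup_{m\to\infty}\frac1m\ln\frac1{\sigma_m}\le\ln(2\Lambda Q)+\frac1S\ln\big(C_1(1+\mathcal BT)\big). \tag{14}$$

*The protocol.* Fix $\epsilon$ and the seed, and run the algorithm on the games of Lemma 4. Let $Y_{i,m}$ be the concatenation of the messages of player $i$ in layer $m$. By (13), condition (9) holds.

Set $G_m=0$ for $w<m<3w$. For $m\ge3w$, put $t_m=(m-3w)T/n$. Round the first coordinate of $x_1(t_m)$ to the nearest number of the form
$$\sum_{l=1}^{m+1}\sigma_l\alpha_l,\qquad\alpha_l\in\{0,\dots,K_l-1\},$$
breaking ties downward, and let $G_m=\alpha_{m+1}\bmod\Lambda$. Append $G_m$ to $Y_{1,m}$. This preserves (9), by (13) and $\ell_1(t_m+T)\le m$.

By (11), the numbers used for rounding are at least $\sigma_{m+1}$ apart. Also, each coordinate of $\xi(Z_\infty)$ is within $\sigma_{m+1}/4$ of its truncation at depth $m+1$. Therefore
$$G_m\text{ wrong}\ \Longrightarrow\ \|x_1(t_m)-\xi_1(Z_\infty)\|\ge\sigma_{m+1}/4. \tag{15}$$

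*The exponential bound.* Under (a), fix $m\ge3w$ and take $\epsilon=2^{-m-4}\sigma_{m+1}$. Apply Lemma 3(i) and (15) for each seed, and average over the seed and the uniform input. This gives
$$Ce^{-\gamma t_m}\ge2^{-m-3}\sigma_{m+1}-\epsilon=2^{-m-4}\sigma_{m+1}. \tag{16}$$
Under (b), take $\epsilon=0$ and the input of Lemma 3(ii). In this one game, (15) gives $Ce^{-\gamma t_m}\ge\sigma_{m+1}/4$ for some $C$ and all $m\ge3w$. So the lower bound in (16) holds in both cases.

Take logarithms, divide by $m$, and use (14). We obtain
$$\frac{\gamma T}n\le\ln(4\Lambda Q)+\frac1S\ln\big(C_1(1+\mathcal BT)\big).$$
Since $S=n\beta$, this says
$$e^{\beta\gamma T}\le C_2(1+\mathcal BT),\qquad C_2=C_1(4\Lambda Q)^S. \tag{17}$$

*The linear bound.* For small $\gamma T$ we use the usual counting argument. In (12), let the first coordinate of $\varphi_2$ be a constant $\omega$, uniform on $[0,M]$. Let the first coordinate of $\varphi_1$ be $q$ times the first coordinate of $x_2$, and let all other coordinates of $\varphi$ vanish. These games are smooth and admissible. The first coordinate of $x_1^*$ is $q\omega$, and $J_1$ does not depend on $\omega$.

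Let $R(k)$ be the number of bits sent to player 1 up to the integer time $k$, so $\limsup R(k)/k\le N\mathcal B$. For a fixed seed, $x_1(k)$ takes at most $2^{R(k)}$ values. Hence
$$\mathbb P\big(\|x_1(k)-x_1^*\|<qM\,2^{-R(k)-1}k^{-2}\big)\le k^{-2}.$$
Taking expectations under (a), or using the Borel–Cantelli lemma under (b), gives $\gamma\le N\mathcal B$.

*Conclusion.* If $e^{\beta\gamma T}\ge2C_2$, then (17) gives $\mathcal BT\ge e^{\beta\gamma T}/(2C_2)$. Otherwise,
$$e^{\beta\gamma T}-1\le\beta\gamma Te^{\beta\gamma T}\le2C_2\beta N\,\mathcal BT.$$
Thus $c_-=1/(2C_2\beta N)$ works. ∎

Theorems 1–3 together give the following law.

**Theorem 4.** *Under Assumptions 1–3 with $\theta>\mu$, for all $\gamma,T>0$,*
$$c_-\frac{e^{\beta\gamma T}-1}T\le\mathcal B^*(\gamma,T)\le c_+\frac{e^{\beta\gamma T}-1}T.$$

**Remark 3.** The ratio $\mathcal B^*/\gamma$ is of order $(e^{\beta\gamma T}-1)/(\gamma T)$, which stays bounded exactly when $\gamma T$ does. So the choice $T=O(1/\gamma)$ in Theorem 3 of Chen et al. (2021) is necessary for an affine bound, whatever the algorithm. Moreover, the supremum $\gamma^*$ of the rates attainable with bandwidth at most $\mathcal B$ satisfies
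$$\frac{\ln(1+\mathcal BT/c_+)}{\beta T}\le\gamma^*\le\frac{\ln(1+\mathcal BT/c_-)}{\beta T}.$$
The exponent $\beta$ does not depend on $\kappa$. It is the same for arbitrarily well-conditioned classes.

## 5 An example

Consider three scalar players on the path $1-2-3$. Then $(D_1,D_2,D_3)=(3,2,3)$ and $\beta=8/3$.

With one scaling function common to all players, the lists available to an end player would be one and two periods coarser than its own. The count in Theorem 2 would give the exponent $1+2=3$. Under (4), the middle player runs one third of a period ahead. The exponent becomes $\frac23+2=\frac83$ for an end player and $\frac43+\frac43=\frac83$ for the middle player. By Theorem 3, no other coding, routing or update rule lowers it.

The table gives $\beta$ for other graphs. The last column uses the sizes of the energy consumption game in Chen et al. (2021). The values refer to the whole admissible class with these sizes, and not to that particular quadratic game.

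| Graph | $N$ scalar players | Five players in $\mathbb R^3$ |
|---|---|---|
| Complete | $N-1$ | $12$ |
| Cycle | $\lfloor N^2/4\rfloor$ | $18$ |
| Star | $2(N-1)^2/N$ | $19.2$ |
| Path | $(N^2-1)/3$ | $24$ |

## 6 Conclusions

For strongly monotone Lipschitz games and fixed message schedules, the minimum bandwidth for rate $\gamma$ at hop time $T$ is of order $(e^{\beta\gamma T}-1)/T$. It is linear in $\gamma$ while $\gamma T$ is bounded, and exponential beyond that range, with the exponent (1). The constants $c_\pm$ are far apart in high dimension, and we have not optimized them. We have also not determined the minimum average bandwidth when the schedule may depend on the game.

## 7 Appendix

We prove Lemma 3. Put $\eta=1/(N\Lambda^2)$. For a law $\nu$ of one player's input and a node $z$, let $\mathrm{KL}(\nu;z)$ be the relative entropy, with respect to independent uniform labels, of the labels on the subtree rooted at $z$. The subtree includes $z$ itself.

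We use four standard properties of relative entropy: convexity, the chain rule, superadditivity with respect to a product reference measure, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

Let the inputs $f_1,\dots,f_N$ be independent, with laws to be chosen in Step 4. Define the history $H_m=(Z_m,Y_1,\dots,Y_m)$, which takes finitely many values. Only values of positive probability are considered. Put
$$\Delta_{i,m}=\mathrm{KL}\big(\mathrm{Law}(f_i\mid H_m);Z_m\big).$$
Let $E_m$ be the event that

- $\Delta_{i,l}\le\eta$ for all $i$ and all $l\le m$, and
- $G_l$ is wrong for all $w<l<m$.

The events $E_m$ decrease with $m$, and $E_m$ is determined by $H_m$.

**Step 1. Conditional independence.** For a node $z$ of depth $m$, let $\mathcal C_j(z)$ be the set of inputs $f_j$ that label each proper ancestor of $z$ with the $j$th block of the next letter of $z$. Then
$$\{Z_m=z\}=\prod_j\mathcal C_j(z).$$

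For an array $y$ of message values, let $\mathcal R_{j,m}(y)$ be the set of inputs on which player $j$ produces $y_{j,1},\dots,y_{j,m}$ when it is supplied with the other players' entries of $y$. By (9), this set depends only on the entries $y_{j',l}$ with $l\le m-g_{jj'}$. If integers $m_1,\dots,m_N$ satisfy $m_{j'}\ge m_j-g_{jj'}$ for all $j,j'$, then induction on the layer gives
$$\{Y_{j,l}=y_{j,l}\text{ for all }j\text{ and }l\le m_j\}=\prod_j\mathcal R_{j,m_j}(y). \tag{18}$$

In particular, given $H_m=(z,y)$, the inputs are independent, and $f_j$ has its original law conditioned on $\mathcal C_j(z)\cap\mathcal R_{j,m}(y)$. Since $\sqrt{N\eta/2}\le1/\Lambda$, Pinsker's inequality yields the following fact.

(U) Given a value of $H_m$ in $E_m$, the joint law of all labels on the subtree rooted at $Z_m$ is within total variation $1/\Lambda$ of the uniform law.

For Steps 2 and 3, fix $m>w$ and a player $i$. Condition on a value of $H_{m-w}$ in $E_{m-w}$. Write $\mathbb P_0$ and $\mathbb E_0$ for the conditional probability and expectation, and $z^0$ for the value of $Z_{m-w}$.

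Set $m_j=m-g_{ij}$. By Lemma 1, we have $m_i=m$ and $m-w\le m_j\le m-1$ for $j\ne i$, and the numbers $m_j$ satisfy the condition for (18). Let
$$V=(Y_{j,l}:\ 1\le j\le N,\ m-w<l\le m_j).$$
Under $\mathbb P_0$ and given $V=v$, the inputs are independent. The law $\nu_j^v$ of $f_j$ is its original law conditioned on $\mathcal C_j(z^0)\cap\mathcal R_{j,m_j}(y)$, where $y$ consists of $v$ and the earlier messages.

For a node $z$ of depth $m$ below $z^0$, write $z_l$ for its ancestor of depth $l$, and define
$$\pi_j(v,z)=\nu_j^v\big(\mathcal C_j(z)\mid\mathcal C_j(z_{m_j})\big),\qquad \Delta(v,z)=\mathrm{KL}\big(\nu_i^v(\,\cdot\mid\mathcal C_i(z));z\big).$$
Each is set to zero if its conditioning event is null. The description above of the law given $H_m$ shows that $\Delta_{i,m}=\Delta(V,Z_m)$.

**Step 2. Player $i$ cannot predict the path.** For $j\ne i$, put $u_j=\prod_{l=m_j+1}^mK_l^{-n_j}$. We show that
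$$\mathbb P_0\big(E_{m-1}\text{ and }\pi_j(V,Z_m)>\Lambda u_j\big)\le2/\Lambda. \tag{19}$$

Since $E_{m-1}\subseteq E_{m_j}$, it suffices to bound the probability that $\pi_j(V,Z_m)>\Lambda u_j$, given a value $h$ of $H_{m_j}$ in $E_{m_j}$. By Step 1, we then have $\pi_j(V,Z_m)=\pi(Z_m)$, where
$$\pi(z)=\mathbb P\big(f_j\in\mathcal C_j(z)\mid H_{m_j}=h\big).$$

For each fixed $f_j\in\mathcal C_j(Z_{m_j})$, exactly a fraction $u_j$ of the depth-$m$ descendants $z$ of $Z_{m_j}$ satisfy $f_j\in\mathcal C_j(z)$. So the average of $\pi$ over these descendants is $u_j$, and at most a fraction $1/\Lambda$ of them have $\pi(z)>\Lambda u_j$. With uniform labels on the subtree, $Z_m$ would be a uniform descendant. Applying (U) at depth $m_j$ proves (19).

**Step 3. Its messages say little about the true subtree.** Let $\Gamma$ be the event that $\pi_j(V,Z_m)\le\Lambda u_j$ for all $j\ne i$, and put $u=\prod_{j\ne i}u_j$. By conditional independence,
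$$\mathbb P_0(Z_m=z\mid V=v)=\prod_j\nu_j^v(\mathcal C_j(z))\le\nu_i^v(\mathcal C_i(z))\prod_{j\ne i}\pi_j(v,z).$$
Therefore
$$\mathbb E_0[\Delta_{i,m}\mathbf 1_\Gamma]\le\Lambda^Nu\ \mathbb E_0\sum_z\nu_i^V(\mathcal C_i(z))\,\Delta(V,z). \tag{20}$$

Fix $v$ and write $\nu=\nu_i^v$. Let $\Phi$ be the collection of labels of $f_i$ at the nodes of depths $m-w,\dots,m-1$ in the subtree rooted at $z^0$. Under $\nu$, membership in $\mathcal C_i(z)$ is determined by $\Phi$. Convexity and nonnegativity give
$$\nu(\mathcal C_i(z))\,\Delta(v,z)\le\mathbb E_\nu\big[\mathbf 1_{\mathcal C_i(z)}\mathrm{KL}(\nu(\cdot\mid\Phi);z)\big]\le\mathbb E_\nu\,\mathrm{KL}(\nu(\cdot\mid\Phi);z).$$
The subtrees rooted at the nodes $z$ are disjoint, and they contain none of the labels in $\Phi$. Superadditivity and the chain rule thus give
$$\sum_z\nu(\mathcal C_i(z))\,\Delta(v,z)\le\mathrm{KL}(\nu;z^0). \tag{21}$$

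The average $\mathbb E_0\mathrm{KL}(\nu_i^V;z^0)$ equals $\Delta_{i,m-w}$ plus the mutual information, under $\mathbb P_0$, between $V$ and the labels of $f_i$ on the subtree rooted at $z^0$. That information is at most the length of $V$. Hence
$$\mathbb E_0\mathrm{KL}(\nu_i^V;z^0)\le b:=1+\sum_{l=m-w+1}^mr_l. \tag{22}$$

By Lemma 1, $u$ is a product of $\sum_jn_jg_{ij}=S$ factors $K_l^{-1}$ with $m-w<l\le m$. By (10), each such $K_l$ satisfies $K_l^S\ge C_0b$. So $u\le1/(C_0b)$. Combining (20)–(22) gives $\mathbb E_0[\Delta_{i,m}\mathbf 1_\Gamma]\le\Lambda^N/C_0=\eta/\Lambda$. Markov's inequality now yields
$$\mathbb P_0(\Gamma\text{ and }\Delta_{i,m}>\eta)\le1/\Lambda. \tag{23}$$

**Step 4. Induction over the layers.** Suppose $m-1>w$. Given a value of $H_{m-1}$ in $E_{m-1}$, the guess $G_{m-1}$ is fixed. Since $\Lambda$ divides $K_m$, fact (U) shows that it is right with probability at most $2/\Lambda$. Adding (19) over all $i\ne j$ and (23) over all $i$, we get for every $m>w$
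$$\mathbb P_0(E_{m-1}\setminus E_m)\le\frac{2N(N-1)+N+2}\Lambda\le\frac{2N^2}\Lambda=\frac1{4w}.$$
With $p_m=\mathbb P(E_m)$, this gives
$$p_{m-1}-p_m\le\frac{p_{m-w}}{4w},\qquad m>w. \tag{24}$$

Suppose that $p_w=1$. We show that $p_m\ge(1-\frac1{2w})p_{m-1}$ for all $m\ge1$, by the type of induction used for the local lemma (Erdős & Lovász, 1975). The inequality is clear for $m\le w$. If $m>w$ and it holds for all smaller indices, then
$$p_{m-1}\ge\Big(1-\frac1{2w}\Big)^{w-1}p_{m-w}\ge\frac12p_{m-w},$$
and (24) gives it for $m$. Consequently,
$$p_w=1\ \Longrightarrow\ p_m\ge2^{-m}\text{ for all }m. \tag{25}$$

For (i), let each $f_i$ have the uniform law $U_i$. There are no messages in the first $w$ layers, and $\mathcal C_i(z)$ constrains only proper ancestors of $z$. Thus $\Delta_{i,m}=0$ for $m\le w$, and $p_w=1$. The guess $G_m$ is wrong on $E_{m+1}$, so (25) proves (i).

For (ii), fix the received messages in (9) in every possible way. This gives countably many finite-valued Borel functions on the compact metrizable space of inputs $f_i$. By Lusin's theorem, they are all continuous on a compact set $\mathcal K_i$ whose $U_i$-measure is as close to one as we wish. Choose $\mathcal K_i$ so that $U_i(\mathcal K_i\mid\mathcal C_i(z))\ge e^{-\eta}$ for each of the finitely many nodes $z$ of depth at most $w$. Give $f_i$ the law $U_i(\cdot\mid\mathcal K_i)$. For $m\le w$,
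$$\Delta_{i,m}\le-\ln U_i(\mathcal K_i\mid\mathcal C_i(Z_m))\le\eta,$$
so again $p_w=1$.

The set $E_m\cap\prod_j\mathcal K_j$ is a finite union of compact sets $\prod_j(\mathcal K_j\cap\mathcal C_j(z)\cap\mathcal R_{j,m}(y))$. It is nonempty by (25), and it decreases with $m$. Hence these sets have a common point. On that input every guess is wrong. ∎
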